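# The worst-case complexity of feature-sign search

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature-sign search solves the $L_1$-regularized least squares problem that arises in sparse coding. Its convergence theorem guarantees finitely many steps. In this paper, we determine how many. Suppose that the solution has $s$ nonzero coefficients and that the dictionary has restricted condition number $\kappa$. Whenever $\kappa$ is bounded away from 1, we show that the worst-case number of steps is $2^{\Theta(\kappa s)}$. The upper bound does not depend on the dictionary size, the input vector or the penalty, and the lower bound holds even for nearly orthonormal dictionaries. We also locate the transition to polynomial behavior, which occurs at $\kappa-1\approx s^{-1/2}$ up to a logarithmic factor. All results concern the algorithm as originally stated.

## 1 Introduction

Computing a sparse code means solving an $L_1$-regularized least squares problem, and learning a dictionary requires many such solutions. Lee, Battle, Raina and Ng [1] introduced feature-sign search for this task. Their main theorem (Theorem 3.3 of [1]) states that it reaches a global optimum after finitely many steps.

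The algorithm differs from classical active set methods in its line search, which may carry coefficients through zero and leave them active with the opposite sign. Existing step counts do not cover such moves. The proof sketch in [1] asserts that every pass through the inner loop either ends the loop or shrinks the active set. We will see that this assertion can fail exponentially many times in a row, although the theorem itself remains true.

In this paper, we replace finiteness by upper and lower bounds. Let $T(s,\kappa)$ be the worst-case number of steps for sparsity $s\ge3$ and restricted condition number $\kappa\ge 1$, as defined in Section 2. With $D=s(\kappa-1)^2/\kappa$, we prove

$$2^{D/24000}\;\le\;T(s,\kappa)\;\le\;96\,\kappa^2s\cdot 2^{\min\{4\kappa s,\;CD\log^3(2+D)\}},\tag{1}$$

where $C$ is an absolute constant and logarithms are to base 2. This has three consequences.

1. For fixed $\epsilon>0$ and all $\kappa\ge1+\epsilon$, we have $T(s,\kappa)=2^{\Theta(\kappa s)}$.
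2. If $\kappa-1=O(s^{-1/2})$, then $T(s,\kappa)=\Theta(s)$, since $s$ steps are always necessary.
3. If $\kappa-1=\omega(\sqrt{\log s/s})$, then $T(s,\kappa)$ is superpolynomial in $s$.

## 2 Preliminaries

Given $A\in\mathbb R^{k\times n}$, $y\in\mathbb R^k$ and $\gamma>0$, the problem is to minimize $\|y-Ax\|^2+\gamma\|x\|_1$. We put $\lambda=\gamma/2$ and write

$$F(x)=\tfrac12\|y-Ax\|^2+\lambda\|x\|_1,\qquad u(x)=A^\top(y-Ax).$$

Call $x$ *settled* if $u_j(x)=\lambda\,\mathrm{sign}(x_j)$ whenever $x_j\ne0$. The *violation* at $x$ is $\|u(x)\|_\infty-\lambda$. A point is optimal exactly when it is settled and its violation is at most zero. If $x$ is settled, expanding the square gives, for every $z$,

$$F(z)-F(x)=\tfrac12\|A(z-x)\|^2+\sum_j\big(\lambda|z_j|-u_j(x)z_j\big).\tag{2}$$

The terms with $j\in\operatorname{supp}x$ are nonnegative. In particular, $x$ minimizes $F$ among vectors supported in $\operatorname{supp}x$.

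Algorithm 1 restates the method of [1]. Arithmetic is exact, and ties may be broken arbitrarily.

---

**Algorithm 1** Feature-sign search [1]

Start at $x=0$. While $x$ is not optimal, perform the following *round*.

1. Choose $i$ maximizing $|u_i(x)|$. Set $S=\operatorname{supp}x\cup\{i\}$, $\theta_i=\mathrm{sign}(u_i(x))$, and $\theta_j=\mathrm{sign}(x_j)$ for $j\ne i$.
2. Perform a *step*. Compute the minimizer $\tilde x$ of $F_\theta(z)=\frac12\|y-Az\|^2+\lambda\theta^\top z$ over vectors supported in $S$. Among $\tilde x$ and the points of the segment $[x,\tilde x]$ at which a coefficient crosses zero, move $x$ to one with the smallest $F$. Set $S=\operatorname{supp}x$ and $\theta=\mathrm{sign}(x)$.
3. If $x$ is settled, end the round. Otherwise repeat 2.

---

We call $\tilde x$ the *target* of the step. An instance has *type* $(s,\kappa)$, where $s\ge1$ and $\kappa\ge1$, if it has an optimum $x^*$ with exactly $s$ nonzero entries and, for some $\mu>0$,

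$$\mu\|z\|^2\le\|Az\|^2\le\kappa\mu\|z\|^2\quad\text{whenever }|\operatorname{supp}z|\le26\kappa s.\tag{3}$$

This allows overcomplete dictionaries. It also holds for every $A$ of full column rank, with $\kappa$ the condition number of $A^\top A$. We define $T(s,\kappa)$ as the supremum of the number of steps over all runs on instances of type $(s,\kappa)$, in all dimensions.

Several related methods have been analyzed. The algorithms of Lawson and Hanson [2] and of Wolfe [3] stop at the first zero crossing, so their inner loops are short. Linear convergence is known for Wolfe's method [4], and a termination bound in terms of circuit imbalances is known for the Lawson–Hanson method [5]. De Loera, Haddock and Rademacher [6] gave the first exponential example for Wolfe's method. The closest lower bound to ours is due to Disser and Mosis [7], who obtain exponentially many insertions for Wolfe's original rule and for the Lawson–Hanson method. The Lasso regularization path can also be exponentially long [8], although its smoothed length is polynomial [9]. Our lower bound needs a different mechanism from [6, 7], because (3) forces the number of insertions to be polynomial (Lemma 3.3).

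We use several earlier ideas. Inequality (4) below comes from the analysis of greedy selection in [10, 11]. The dyadic decomposition in Lemma 3.4 is that of the Rademacher–Menshov inequality [12]. Exponentially long transients in symmetric threshold networks are classical [13]; our network must meet further constraints imposed by the line search. Finally, misleading a greedy rule with many weakly correlated columns is familiar from examples such as that of [14].

## 3 Upper bound: Counting rounds and sign vectors

Fix an instance of type $(s,\kappa)$. Dividing $A$ and $y$ by $\sqrt\mu$ and $\lambda$ by $\mu$ does not change the run, so we assume $\mu=1$. Every column of $A$ then has squared norm at most $\kappa$.

A *stage* is a maximal sequence of consecutive steps in one round that use the same active set. We will bound the number of stages, and then the number of sign vectors in a stage.

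**Lemma 3.1.** *Consider a round that starts at $x$, with $|\operatorname{supp}x|<4\kappa s$, and activates $i$.*

*(a) Every step strictly decreases $F$.*

*(b) After every step, coefficient $i$ is nonzero and has the sign assigned at its activation.*

*(c) If $j\ne i$ is active during a step, then $|u_j|\le\lambda$ at the end of that step.*

*(d) A stage that uses $P$ distinct sign vectors has at most $P+1$ steps. Hence the round is finite.*

*Proof.* By (3), the Gram matrix $G_S=A_S^\top A_S$ of each active set is positive definite. Let $v>0$ be the violation at $x$. The first direction is $d=v\theta_iG_S^{-1}e_i$, so $\theta_id_i>0$. In later steps, all active coefficients start nonzero, and the starting point is not the target because it is not settled. Thus in every step $F=F_\theta$ on a segment of positive length, ending at the first crossing or, if there is none, at the target. Since $F_\theta$ strictly decreases toward the target, (a) follows.

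If an iterate $z$ violated (b), all terms in (2) would be nonnegative, contradicting (a). For (c), note that $u$ is affine and that $|u_j|=\lambda$ at $x$ and at every target computed while $j$ is active.

For (d), every step of a stage except possibly the last removes no coefficient, so it ends at its target. Within a stage, the target depends only on $\theta$. By (a), these steps use distinct sign vectors. Finally, the active set shrinks between consecutive stages of a round. $\square$

**Lemma 3.2.** *Suppose that such a round starts with violation $v$ and decreases $F$ by $\pi$. If it removes no coefficient, then $\pi\ge v^2/(2\kappa)$. If it removes exactly one, then $\pi\ge v^2/(2\kappa(4\kappa+2))$.*

*Proof.* Let $x'$ be the settled point that ends the round. If nothing is removed, then $x+(v/\kappa)\theta_ie_i$ is supported in $\operatorname{supp}x'$. Therefore $F(x')\le F(x+(v/\kappa)\theta_ie_i)\le F(x)-v^2/(2\kappa)$.

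Now suppose that only $j$ is removed, at the iterate $z$. Then $\operatorname{supp}z\subseteq\operatorname{supp}x'$, so (2) at $x'$ gives $\frac12\|A(z-x')\|^2\le F(z)-F(x')\le\pi$. By Lemma 3.1(c),

$$|u_j(x')|-\lambda\le|u_j(x')-u_j(z)|\le\sqrt{2\kappa\pi}.$$

Put $R=\|A(x-x')\|$, so that $|x_j|\le R$ by (3). Applying (2) at $x'$ to the vector $x$ gives $\pi\ge R^2/2-R\sqrt{2\kappa\pi}$. It follows that

$$R^2\le2\pi(\sqrt\kappa+\sqrt{\kappa+1})^2\le2\pi(4\kappa+2).$$

On the other hand, Lemma 3.1(b) gives $v=|u_i(x)-u_i(x')|\le\sqrt\kappa R$. Combining the two bounds proves the claim. $\square$

Number the rounds from 0. Let $x^t$ be the point reached after $t$ rounds, let $v_t$ be its violation, and let $\Delta_t=F(x^t)-F(x^*)$. Let $b_1,\dots,b_s$ be the magnitudes of the nonzero entries of $x^*$, and define

$$\varphi(v)=\sum_{i=1}^s(vb_i-b_i^2/2)_+\;\le\;sv^2/2.$$

**Lemma 3.3.** *The algorithm reaches $x^*$ after $N<8\kappa(2\kappa+1)s$ rounds, and every $x^t$ has fewer than $4\kappa s$ nonzero entries. Moreover,*

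$$\Delta_t\le\varphi(v_t)\qquad(t<N).\tag{4}$$

*Proof.* Suppose inductively that $x^0,\dots,x^{M-1}$ are nonoptimal and have fewer than $4\kappa s$ nonzero entries. For $t<M$, apply (2) at $x^t$ with $z=x^*$, and use (3). This gives

$$\Delta_t\le\sum_{j\notin\operatorname{supp}x^t}\big(v_t|x_j^*|-|x_j^*|^2/2\big)\le\varphi(v_t).$$

The function $\varphi$ vanishes up to $b=\min_ib_i/2$, and then increases strictly and without bound. For $t\le M$, define $\omega_t\ge b$ by $\varphi(\omega_t)=\Delta_t$. Then $\omega_{t+1}\le\omega_t\le v_t$ for $t<M$. The function

$$\psi(\omega)=\sum_i\big(1-b_i/(2\omega)\big)_+$$

takes values in $[0,s)$, and $\psi'(\omega)=\varphi'(\omega)/(2\omega^2)$ except at finitely many points. Consequently,

$$\sum_{t<M}\frac{\Delta_t-\Delta_{t+1}}{2v_t^2}\le\sum_{t<M}\big(\psi(\omega_t)-\psi(\omega_{t+1})\big)<s.$$

Among these $M$ rounds, let $M_0$, $M_1$ and $M_2$ count those that remove zero, one, and at least two coefficients. Lemma 3.2 yields

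$$M_0+\frac{M_1}{4\kappa+2}<4\kappa s.$$

Also $0\le|\operatorname{supp}x^M|\le M_0-M_2$. Thus $|\operatorname{supp}x^M|<4\kappa s$, which continues the induction, and $M\le2M_0+M_1<8\kappa(2\kappa+1)s$.

The algorithm therefore stops at an optimum $x^N$. By (2) at $x^*$ we have $A(x^N-x^*)=0$, and (3) gives $x^N=x^*$. $\square$

Lemmas 3.1(b) and 3.3 show that a stage uses at most $2^{4\kappa s}$ sign vectors. Near $\kappa=1$ we can do much better, because few coefficients come close to zero.

For the next two lemmas, assume $\delta:=\kappa-1\le1/8$. Then $N<26\kappa s<30s$, so (3) applies to the set $\mathcal U$ of all indices ever activated. Restrict all vectors to $\mathcal U$, and put $E=G_{\mathcal U}-I$ and $\xi(x)=x+u(x)$. We have

$$\|E\|\le\delta,\qquad \xi(z)-\xi(z')=-E(z-z').\tag{5}$$

Let $w_a=\min_{t\le a}v_t$ for $a<N$. We need three estimates:

$$\|z-x^a\|\le2v_a\sqrt{b-a}\quad\text{for every iterate $z$ in rounds }a,\dots,b-1;\tag{6}$$

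$$\|z-x^*\|^2\le2\varphi(w_a)\le sw_a^2\quad\text{for $z=x^a$ and every later iterate};\tag{7}$$

$$v_b\le(1+2\delta\sqrt s)\,w_a\quad\text{for }a\le b<N.\tag{8}$$

For (6), the vector $z$ has at most $b-a$ nonzero entries outside $\operatorname{supp}x^a$. Since $F(z)\le F(x^a)$, identity (2) gives $\frac12\|z-x^a\|^2\le v_a\sqrt{b-a}\,\|z-x^a\|$.

For (7), choose $a'\le a$ with $v_{a'}=w_a$. Then (2) at $x^*$ and (4) give $\frac12\|z-x^*\|^2\le\Delta_{a'}\le\varphi(w_a)$ for every iterate from $x^{a'}$ onward.

For (8), let $i$ be the index activated in round $b$. Either $x_i^{a'}=0$, or $i$ is removed between $x^{a'}$ and $x^b$, in which case Lemma 3.1(c) applies. In both cases, some iterate $z$ from $x^{a'}$ onward has $|\xi_i(z)|\le\lambda+w_a$. Since $|\xi_i(x^b)|=\lambda+v_b$ and $\|x^b-z\|\le2\sqrt s\,w_a$, estimate (8) follows from (5).

Call $j$ *small* at $x^t$ if $0<|x_j^t|<w_t/2$. Write $\Lambda=\log(2+D)$, and note that $\delta^2s=\kappa D\le9D/8$. All implied constants below are absolute.

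**Lemma 3.4.** *If $\delta\le1/8$ and $t<N$, then $O(D\Lambda^3)$ indices are small at $x^t$.*

*Proof.* Group the small indices by their violation when they were last activated. For $V$ an integer power of 2, let $j_1,\dots,j_m$ be those last activated in rounds $a_1<\dots<a_m<t$ with $v_{a_r}\in[V,2V)$. Consider a nonempty group, and put $n_V=a_m-a_1$.

We have $|\xi_{j_r}(x^{a_r})|=\lambda+v_{a_r}$, whereas $|\xi_{j_r}(x^t)|<\lambda+w_t/2\le\lambda+v_{a_r}/2$. By (5),

$$\big|\big(E(x^t-x^{a_r})\big)_{j_r}\big|\ge V/2\qquad(1\le r\le m).\tag{9}$$

Write $x^t-x^{a_r}=(x^t-x^{a_m})+(x^{a_m}-x^{a_r})$. By (7), the first summand has norm at most $\sqrt{8\varphi(2V)}$.

To treat the second, define a *block of level $h$* to be a vector $x^{a_{l'}}-x^{a_l}$ with $l'-l=2^h$ and $2^h$ dividing $m-l'$. The binary expansion of $m-r$ expresses $x^{a_m}-x^{a_r}$ as a sum of at most one block from each of $\lceil\log m\rceil$ levels. The blocks of one level cover disjoint ranges of rounds, so by (6) their squared norms sum to at most $16V^2n_V$. Because the $j_r$ are distinct, each level contributes a vector of norm at most $4\delta V\sqrt{n_V}$ to the $m$ quantities in (9). The triangle inequality gives

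$$\tfrac12V\sqrt m\le4\delta V\lceil\log m\rceil\sqrt{n_V}+\delta\sqrt{8\varphi(2V)},$$

and hence

$$m\le128\,\delta^2\lceil\log m\rceil^2n_V+64\,\delta^2\varphi(2V)/V^2.\tag{10}$$

Summing over powers of 2,

$$\sum_V\frac{\varphi(2V)}{V^2}\le\sum_i\sum_{V>b_i/4}\frac{2b_i}{V}\le16s.$$

Together with $n_V<30s$, this shows that $m=O(D(1+\log^2m))=O(D\sqrt m)$. Therefore $\lceil\log m\rceil=O(\Lambda)$.

If $a_1\le a<a_m$, then $w_a<2V$, and (8) gives $V\le v_{a_m}\le(1+2\delta\sqrt s)w_a$. Each round $a$ is thus counted in $n_V$ for only $O(\Lambda)$ values of $V$, so $\sum_Vn_V=O(s\Lambda)$. Summing (10) over the nonempty groups proves the lemma. $\square$

**Lemma 3.5.** *If $\delta\le1/8$, every stage uses at most $2^{O(D\Lambda^3)}$ sign vectors.*

*Proof.* Let $z$ be an iterate in round $t$, and suppose that $z_jx_j^t<0$. With $\sigma=\mathrm{sign}(x_j^t)$, we have $\sigma\xi_j(x^t)=\lambda+|x_j^t|$, while Lemma 3.1(c) gives $\sigma\xi_j(z)\le\lambda$. By (5) and (6),

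$$\sum_{j:\,z_jx_j^t<0}|x_j^t|^2\le\|E(z-x^t)\|^2\le4\delta^2v_t^2.$$

By (8), the number of these indices that are not small is at most

$$16\delta^2(1+2\delta\sqrt s)^2\le\tfrac12+128\delta^4s.$$

Being an integer, this number is at most $K=256\delta^4s$.

Within a stage, a sign vector is determined by the signs of the small indices and by a subset of $\mathcal U$ of size at most $K$. For $\delta>0$, the number of such subsets is at most $\delta^{-2K}(1+\delta^2)^N=2^{O(\delta^2s)}$. For $\delta=0$ there is only one. Lemma 3.4 completes the proof. $\square$

**Theorem 3.6.** *On every instance of type $(s,\kappa)$, feature-sign search reaches the optimum in at most*

$$96\,\kappa^2s\cdot2^{\min\{4\kappa s,\;CD\log^3(2+D)\}}$$

*steps, where $C$ is an absolute constant.*

*Proof.* There are $N\le24\kappa^2s$ rounds and at most $N$ removals, hence at most $2N$ stages. If each stage uses at most $P$ sign vectors, Lemma 3.1(d) bounds the number of steps by $4NP$. We always have $P\le2^{4\kappa s}$. For $\kappa\le9/8$, Lemma 3.5 gives the other exponent. For $\kappa>9/8$ we have $D\ge\kappa s/81$, so the minimum equals $4\kappa s$ once $C\ge324$. $\square$

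## 4 Lower bound: Running a counter in the inner loop

We take $\lambda=1$ and make the set of negative coefficients encode a binary counter. The line search imposes a special requirement. It must prefer each target to every crossing on the way, although the objective barely decreases. We arrange this by bringing each coefficient almost exactly to zero one step before it becomes negative.

We write $\mathbf 1_K$ for the indicator vector of $K$, and $\|\cdot\|_\infty$ for the maximum absolute row sum of a matrix.

**Lemma 4.1.** *Let $m\ge1$ and $n_0=20(m+1)$. There are a positive vector $c\in\mathbb R^{n_0}$, a symmetric matrix $W$, and sets $K_0,\dots,K_{R+2}$ of size $m+1$, with $R\ge2^{m+2}$, such that for $0\le r\le R$:*

*(a) $K_r$, $K_{r+1}$ and $K_{r+2}$ are pairwise disjoint, and $c^\top\mathbf 1_{K_{r+1}}\le c^\top\mathbf 1_{K_r}-1$;*

*(b) the vector $h^r=c-W\mathbf 1_{K_r}$ equals $-1$ on $K_{r+1}$, equals $0$ on $K_{r+2}$, and is nonnegative elsewhere.*

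*Proof.* **The counter.** For each position $i\in\{0,\dots,m\}$ and bit $b$, introduce a *cell* token $[i,b]$ and a *head* token $\langle i,b\rangle$. A *configuration* contains one token at each position, exactly one of which is a head.

A transition replaces the head $\langle i,b\rangle$ by $[i,1-b]$, and turns the cell at position $\nu$ into a head with the same bit. Here

$$\nu=\begin{cases}1&i=0,\\ i+1&1\le i<m,\ b=0,\\ 0&i\ge1,\ b=1.\end{cases}$$

The head $\langle m,0\rangle$ halts the counter. Start with all bits equal to 1 and the head at position 0. Each return to position 0 subtracts one from the binary number in positions $1,\dots,m$. The run $C_0,\dots,C_J$ therefore has $J\ge2(2^m-1)\ge2^m$.

**Prices.** Put $M=5(m+1)$ and $\sigma_i=M(3^m-3^i)\ge0$. Assign prices

$$p[0,b]=5,\qquad p[i,b]=5+bM3^i\ \ (i\ge1),\qquad p\langle i,b\rangle=p[i,b]+\sigma_i.$$

In the three cases defining $\nu$, the quantity $p\langle i,b\rangle-p[i,1-b]-\sigma_\nu$ equals $2M$, $3^iM$ and $M$, respectively. Thus

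$$p\langle i,b\rangle\ge p[i,1-b]+\sigma_\nu+M.\tag{11}$$

**Payments.** Define the payment $Q(\alpha,\beta)$ from token $\alpha$ to token $\beta$ as follows.

- A cell $[i,b]$ pays $p[i,b]$ to each of $[i,b]$ and $\langle i,b\rangle$.
- A nonhalting head $\langle i,b\rangle$ pays $p[i,1-b]+5$ to $[i,1-b]$. It pays $\sigma_\nu+5$ to each of the two heads at position $\nu$, and $5$ to every cell at a position other than $i$ and $\nu$.
- All other payments are zero.

For $t<J$,

$$\sum_{\alpha\in C_t}Q(\alpha,\beta)\ \begin{cases}=p(\beta)+5&\beta\in C_{t+1},\\ \le p(\beta)&\beta\notin C_{t+1}.\end{cases}\tag{12}$$

To check this, consider the position of $\beta$. At position $i$, only the new cell is paid. At position $\nu$, with current bit $b'$, the correct head receives $p[\nu,b']+\sigma_\nu+5$, the other head receives $\sigma_\nu+5$, and each cell receives its price or zero. At every other position, the correct cell receives its price plus 5, the other cell receives 5, and each head receives at most the price of the corresponding cell.

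Also, for every token $\alpha$ and every configuration $C$,

$$\sum_{\beta\in C}Q(\alpha,\beta)\le p(\alpha).\tag{13}$$

This follows from the fact that $C$ has one token at each position, together with (11) when $\alpha$ is a nonhalting head. Summing (12) over $\beta\in C_{t+1}$ and using (13) shows that the total prices satisfy $p(C_{t+1})\le p(C_t)-M$.

**Five layers.** The $n_0$ coordinates are the pairs $(\alpha,\ell)$ of a token $\alpha$ and a layer $\ell\in\{0,\dots,4\}$. Define

$$c_{(\alpha,\ell)}=p(\alpha)-\ell\ge1,\qquad K_{5t+\ell}=C_t\times\{\ell\},\qquad R=5J-1\ge2^{m+2}.$$

The sum $c^\top\mathbf 1_{K_r}$ decreases by at least $m+1$ each time, which proves (a).

Let $Q_0(\alpha,\beta)$ equal $p(\alpha)$ if $\alpha=\beta$, and zero otherwise. For $d\in\{1,2\}$, let $Q_{\ell,d}=Q_0$ if $\ell+d\le4$, and $Q_{\ell,d}=Q$ otherwise. Set

$$W_{(\alpha,\ell),\,(\beta,\,(\ell+d)\bmod5)}=Q_{\ell,d}(\alpha,\beta)-\frac{\ell+2d-2}{m+1}.$$

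Each unordered pair of distinct layers occurs exactly once here. Complete $W$ symmetrically, with zero entries inside each layer.

Let $r=5t+\ell\le R$. On layer $\ell$ we have $h^r=c>0$. At the coordinate $(\beta,(\ell+d)\bmod5)$, the value of $h^r$ is

$$\begin{cases}d-2+p(\beta)-\sum_{\alpha\in C_t}Q_0(\alpha,\beta)&\text{if }\ell+d\le4,\\[2pt] d-2+p(\beta)+5-\sum_{\alpha\in C_t}Q(\alpha,\beta)&\text{if }\ell+d\ge5.\end{cases}$$

By (12) and $p\ge5$, this equals $d-2$ on $K_{r+d}$ and is at least $d+3$ on the rest of that layer.

The two remaining layers $\ell'$ satisfy $\ell'+d\equiv\ell\pmod5$ for some $d\in\{1,2\}$. There, (13) and its analogue for $Q_0$ give

$$h^r_{(\alpha,\ell')}=2d-2+p(\alpha)-\sum_{\beta\in C_t}Q_{\ell',d}(\alpha,\beta)\ge0.$$

This proves (b). $\square$

**Lemma 4.2.** *For every $\epsilon>0$, there are a positive definite matrix $H$ with $\|H-I\|_\infty\le\epsilon$ and a positive vector $x^\circ\in\mathbb R^{n_0}$ with the following properties. Define*

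$$x^{(r)}=x^\circ+2H\mathbf 1_{K_r},\qquad \Phi(x)=\tfrac12(x-x^\circ)^\top H^{-1}(x-x^\circ)+2\sum_j(-x_j)_+.$$

*(a) For $r\le R$, the vector $x^{(r)}$ is negative on $K_{r+1}$ and positive elsewhere.*

*(b) For $r<R$, the value $\Phi(x^{(r+1)})$ is strictly smaller than the value at every zero crossing of the segment $[x^{(r)},x^{(r+1)}]$.*

*Proof.* Fix a small $\zeta>0$. For a much smaller $\eta\in(0,1)$, put

$$H=I+\zeta\,\mathrm{diag}(c)-\eta W,\qquad x^\circ=2\eta(c+\eta\mathbf 1).$$

Then

$$x_j^{(r)}=2(1+\zeta c_j)(\mathbf 1_{K_r})_j+2\eta(h_j^r+\eta),$$

and (a) follows from Lemma 4.1.

On the segment from $x^{(r)}$ to $x^{(r+1)}$, only the coordinates in $K_{r+1}\cup K_{r+2}$ cross zero. Those in $K_{r+1}$ move from $-2\eta(1-\eta)$ to at least 2. Those in $K_{r+2}$ move from $2\eta^2$ to $-2\eta(1-\eta)$. Every crossing therefore occurs within the first fraction $\eta$ of the segment.

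As $\eta\to0$, the value of $\Phi$ at each crossing tends to $2(m+1)+2\zeta c^\top\mathbf 1_{K_r}$. The value at the endpoint tends to $2(m+1)+2\zeta c^\top\mathbf 1_{K_{r+1}}$, which is smaller by at least $2\zeta$. There are finitely many comparisons, so (b) holds for sufficiently small $\eta$. $\square$

It remains to lead the algorithm from zero to $x^{(0)}$, while keeping all counter coordinates out of the support of the optimum.

**Theorem 4.3.** *For every $s\ge3$ and $\kappa\ge1$, there is an instance of type $(s,\kappa)$ on which feature-sign search, started at zero, takes at least $2^{D/24000}$ steps under every tie-breaking rule. The matrix $A$ is square, and the full Gram matrix $A^\top A$ has condition number at most $\kappa$.*

*Proof.* If $D<24000$, the bound is less than $s$, and $A=I$ with a suitable $y$ suffices. Otherwise put

$$m=\lfloor D/12000\rfloor-1,\qquad q=s-2,\qquad \tau=\frac{\kappa+1}2,\qquad \rho=2\sqrt{\frac{n_0}{\tau q}}.$$

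Since $n_0\le D/600$, $q\ge s/3$ and $\tau\ge\kappa/2$, we have $\rho\le(\kappa-1)/(5\kappa)$. Consequently,

$$\tau\,\frac{1+\rho}{1-\rho}\le\frac{(\kappa+1)(6\kappa-1)}{2(4\kappa+1)}<\kappa,\tag{14}$$

where the last inequality is equivalent to $(2\kappa-1)(\kappa-1)>0$.

**The dictionary.** We first apply Lemma 4.2 with a sufficiently small $\epsilon$, and then choose a sufficiently large number $V$. Let $\theta=\mathbf 1-2\,\mathbf 1_{K_0}$. Define $g\in\mathbb R^{n_0\times s}$ by its columns

$$g_l=\frac{2\theta}{\tau q}\ \ (l\le q),\qquad g_{s-1}=\frac{2(\theta-x^{(0)})}{\tau V},\qquad g_s=\frac{4x^\circ}{\tau V}.$$

Let $\hat g$ consist of the first $s-1$ columns of $g$, and put

$$G_0=(H-\tau\hat g\hat g^\top)^{-1},\qquad A=\begin{pmatrix}G_0^{1/2}&G_0^{1/2}g\\0&\tau^{-1/2}I_s\end{pmatrix}.$$

We call the first $n_0$ coordinates *counter* coordinates and the last $s$ *auxiliary* coordinates.

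Consider the limit in which $H\to I$ and $g_{s-1},g_s\to0$. In this limit, $\|\sqrt\tau g\|=\rho\le1/5$ and

$$G_0=I+\frac{\rho^2}{1-\rho^2}\,\frac{\theta\theta^\top}{n_0},\qquad (A^\top A)^{-1}=\begin{pmatrix}I&-\tau g\\-\tau g^\top&\tau I\end{pmatrix}.$$

The last matrix has all its eigenvalues in $[1-\rho,\tau(1+\rho)]$. Also $\|g_l\|_1=\rho^2/2$ for $l\le q$. By (14) and continuity, we may therefore choose $\epsilon$ so that, for all large $V$, the matrix $G_0$ is positive definite, $A^\top A$ has condition number below $\kappa$, and

$$\|G_0-I\|_\infty\le\tfrac1{10},\qquad\|g_l\|_1\le\tfrac1{10}\quad(1\le l\le s).\tag{15}$$

**The input vector.** Put $U=1+2V$ and

$$\beta_l=V\ \ (l\le q),\qquad\beta_{s-1}=V/2,\qquad\beta_s=V/4-g_s^\top(\mathbf 1-\theta).$$

For large $V$, we have $0<\beta_s<V/2$. Write $x=(x_{\rm c},x_{\rm a})$ and $w=U\theta-x_{\rm c}-gx_{\rm a}$. Choose $y$ so that

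$$u_{\rm c}(x)=\theta+G_0w,\qquad u_{\rm a}(x)=\mathbf 1+g^\top G_0w+\beta-x_{\rm a}/\tau.\tag{16}$$

This is possible because the linear part of (16) is $-A^\top Ax$ and $A$ is invertible. We now follow the run.

**Phase 1: the counter coordinates enter.** Consider the target for an active set $S$ of counter coordinates with signs $\theta_S$. It satisfies $(G_0w)_S=0$, and $w_j=U\theta_j$ for $j\notin S$. By (15), $\|w_S\|_\infty\le\|w\|_\infty/10$. Hence $\|w\|_\infty\le U$ and $\|w_S\|_\infty\le U/10$, so the target has signs $\theta_S$.

At this point, each inactive counter coordinate satisfies $\theta_ju_j\ge1+0.9U$. Each auxiliary coordinate satisfies $|u_l|\le1+0.11U+V<1+0.9U$. Starting from $S=\emptyset$, the algorithm thus activates all counter coordinates with signs $\theta$, in one step each.

**Phase 2: the first $q$ auxiliary coordinates enter.** Suppose that all counter coordinates are active with signs $\theta$, and that some auxiliary coordinates are active with positive signs. By (16), the target has $w=0$ and $(x_{\rm a})_l=\tau\beta_l$ for each active $l$. Each inactive auxiliary coordinate has $u_l=1+\beta_l$.

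If the active auxiliary coordinates are $j$ of the first $q$, the target has $x_{\rm c}=(U-2Vj/q)\theta$. These $q$ coordinates therefore enter next, without any crossing. Afterward $x_{\rm c}=\theta$.

**Phase 3: the counter starts.** The next coordinate activated is auxiliary coordinate $s-1$, and the target $\tilde x$ has counter part $x^{(0)}$. Any crossings between $\theta$ and $x^{(0)}$ occur at fractions $t<1$ that do not depend on $V$.

Let $\tilde F$ be the minimum of the signed quadratic for this step. The direction $d$ of the step leaves $w$ unchanged, so $\|Ad\|^2=\tau V^2/4$. Since $F$ dominates the signed quadratic, its value at a crossing is at least $\tilde F+\tau V^2(1-t)^2/8$. In contrast, $F(\tilde x)\le\tilde F+2\|x^{(0)}\|_1$. For large $V$, the line search chooses $\tilde x$.

**Phase 4: the counter runs.** All coordinates except the last are now active. The inverse of their Gram matrix is exactly

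$$\hat G^{-1}=\begin{pmatrix}H&-\tau\hat g\\-\tau\hat g^\top&\tau I\end{pmatrix}.$$

Let $X(K)$ be the target when the negative signs are on the set $K$ of counter coordinates. Then $X(K)=X(\emptyset)+2\hat G^{-1}\mathbf 1_K$ on the active set. Phase 3 ended at $X(K_0)$, so the counter part of $X(K)$ is $x^\circ+2H\mathbf 1_K$. By (15), its active auxiliary entries are at least $\tau(V/2-1/5)>0$.

On a segment between two such targets,

$$F(x)-F(X(\emptyset))=\tfrac12\|A(x-X(\emptyset))\|^2+2\sum_j(-x_j)_+=\Phi(x_{\rm c}).$$

The first equality is (2). For the second, write $x-X(\emptyset)=2\hat G^{-1}z$ with $z$ supported on the counter coordinates; both quadratic terms then equal $2z^\top Hz$.

By Lemma 4.2(a), the point $X(K_r)$ has no zero active entry, and its negative set is $K_{r+1}\ne K_r$. It is therefore not settled, and the next target is $X(K_{r+1})$. By Lemma 4.2(b), the line search chooses this target whenever $r<R$. A single round thus contains at least $R\ge2^{m+2}\ge2^{D/12000}$ steps.

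**The optimum.** At $X(\emptyset)$, all active entries of $u$ equal 1, so $G_0w=\mathbf 1-\theta$. By (16), the last entry of $u$ is $1+V/4$. Raise the last coefficient to $\tau V/4$, and replace the counter part $x^\circ$ by zero. By the definition of $g_s$, this leaves $w$ unchanged, and now $u=\mathbf 1$.

The resulting vector is nonnegative, hence optimal, and it has exactly $s$ nonzero entries. The instance therefore has type $(s,\kappa)$. $\square$

Lee et al. also use warm starts, in which the algorithm begins with a step from a given vector. In that setting, Lemma 4.2 suffices by itself. Take $A=H^{-1/2}$, choose $y$ with $A^\top y=H^{-1}x^\circ+\mathbf 1$, and start at $x^{(0)}$. Then $F-\Phi$ is constant, and the algorithm visits $x^{(1)},\dots,x^{(R)}$. Thus, in each dimension $n=20(m+1)$, a warm start can take more than $2^{n/20}$ steps on dictionaries arbitrarily close to the identity.

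## 5 Conclusion

Theorems 3.6 and 4.3 prove (1), which replaces the finite convergence guarantee for feature-sign search by an explicit step bound in terms of sparsity and conditioning. The exponent is sharp up to a constant factor when $\kappa$ is bounded away from 1. As $\kappa\to1$, a factor $O(\log^3(2+D))$ remains between the two exponents in (1), and we have not optimized the constants. Since the number of rounds is at most $24\kappa^2s$, the exponential cost comes entirely from sign changes within a fixed active set.

## References

[1] H. Lee, A. Battle, R. Raina, and A. Y. Ng. Efficient sparse coding algorithms. In *NIPS*, 2006.

[2] C. L. Lawson and R. J. Hanson. *Solving Least Squares Problems*. Prentice-Hall, 1974.

[3] P. Wolfe. Finding the nearest point in a polytope. *Math. Programming*, 11:128–149, 1976.

[4] S. Lacoste-Julien and M. Jaggi. On the global linear convergence of Frank-Wolfe optimization variants. In *NIPS*, 2015.

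[5] S. Fujishige, T. Kitahara, and L. A. Végh. An update-and-stabilize framework for the minimum-norm-point problem. In *IPCO*, 2023.

[6] J. De Loera, J. Haddock, and L. Rademacher. The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential. In *STOC*, 2018.

[7] Y. Disser and N. Mosis. Wolfe's minimum-norm-point method generalizes the simplex method. arXiv:2611.12680, 2026.

[8] J. Mairal and B. Yu. Complexity analysis of the Lasso regularization path. In *ICML*, 2012.

[9] Y. Li and Y. Singer. The well tempered Lasso. arXiv:1806.03190, 2018.

[10] S. Shalev-Shwartz, N. Srebro, and T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM J. Optim.*, 20:2807–2832, 2010.

[11] T. Zhang. Sparse recovery with orthogonal matching pursuit under RIP. *IEEE Trans. Inform. Theory*, 57(9), 2011.

[12] B. S. Kashin and A. A. Saakyan. *Orthogonal Series*. American Mathematical Society, 1989.

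[13] E. Goles and S. Martínez. Exponential transient classes of symmetric neural networks for synchronous and sequential updating. *Complex Systems*, 3, 1989.

[14] Q. Mo and Y. Shen. A remark on the restricted isometry property in orthogonal matching pursuit. arXiv:1201.2733, 2012.
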